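\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\act}{\mathit{Act}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\env}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\dmu}{\,\mathrm{d}\mu}

\begin{document}

\title{Approximate Value Functions as\\ Exact Supermartingale Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate Value Functions as Exact Certificates}
\institute{}
\maketitle

\begin{abstract}
An exactly computed value function is known to yield a Streett supermartingale, given a suitable policy and a supporting invariant. Reinforcement learning (RL) delivers only approximations, and arbitrarily small errors can break the proof rule. We show how to correct these errors for all $\omega$-regular properties, on compact state spaces with arbitrary Borel dynamics. An attacker that may slightly displace the state is trained with a constant discount factor and a reward that depends only on the specification. Every sufficiently accurate approximation of its value function, once rounded and passed through a fixed concave map, is an exact certificate, invariant included. This proves almost-sure satisfaction, with a margin for numerical checking, precisely when the property survives small perturbations. A two-player version supplies the policy: its near-greedy policies do at least as well as any policy can do under perturbation. Without the attacker, both steps fail on simple systems for every finite-state reward design.
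\end{abstract}

\section{Introduction}

Supermartingale certificates reduce the verification of a stochastic system against an $\omega$-regular property to inequalities about a single transition~\cite{agr24,agr25,hmsz25,ku26}. The difficulty lies in finding functions that satisfy them. Abate, Contro, Giacobbe, Mart\'inez-Su\~n\'e and Roy~\cite{source} recently showed that, for suitable rewards and under uniform recurrence bounds, the value function of a satisfying policy provides such a function. They propose a route to certified reinforcement learning (RL): train a policy, estimate a value function, and check the inequalities.

Their theorems need the exact value function. The Streett rule requires that the certificate does not increase in expectation outside the accepting and rejecting regions, and their value functions meet this requirement with equality on some or all of those states. An error of any size can therefore invalidate the certificate, and they leave the correction of such errors as an open question. Their theorems also take the supporting invariant and the policy as given. For general Streett pairs, they need either the absorbing sets of the system or a Bellman operator that is not a contraction.

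We address all of these points by computing value functions in the presence of an attacker who may displace the state by less than $\delta$. We assume that the state and action spaces are compact, and nothing about the dynamics beyond measurability. Deterministic, hybrid and partially noisy systems are all covered.

\begin{description}
\item[\textbf{Verification}] For a fixed policy, the attacker faces an ordinary discounted MDP, whose value function is Lipschitz. Take any sufficiently accurate approximation of it, round the output, and apply $v\mapsto v-v^2/4$. The result is an exact certificate (Theorem~\ref{thm:verify}). If the property holds almost surely under $2\delta$-perturbations, this gives a supporting invariant and Streett supermartingales. In general, the certified failure probability is at most a factor arbitrarily close to one times the worst failure probability under those perturbations.

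\item[\textbf{Control}] When the policy is trained against the same attacker, every near-greedy policy performs at least as well as any history-dependent policy can under $\delta$-perturbations (Theorem~\ref{thm:control}). It is also robust enough for Theorem~\ref{thm:verify} to certify it.

\item[\textbf{Limits}] For chains without self-loops, every method that tolerates errors in a continuous function needs the same robustness (Proposition~\ref{prop:converse}). Without the attacker, approximate value functions cannot in general be corrected by any map applied to their output, and greedy policies can fail with probability one (Propositions~\ref{prop:nocritic} and~\ref{prop:nopolicy}).
\end{description}

The key observation is that the attacker creates slack in space even where there can be none in value. This slack places the value function between two functions with finitely many values. On finitely many values, fine rounding preserves the concavity of a strictly concave map, and Jensen's inequality then gives the non-strict inequalities exactly.

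\section{Robust $\omega$-Regular Verification with Supermartingales}

\begin{definition}[Markov decision process]
An MDP is a tuple $\mathcal M=(S,\act,P,\mu)$, where $S$ and $\act$ are compact metric spaces, $P$ is a Borel stochastic kernel on $S$ given $S\times\act$, and $\mu$ is the initial distribution.
\end{definition}

We write $d$ for all metrics, use the maximum metric on $S\times\act$, and write $\|\cdot\|$ for the supremum norm. For $z\in S\times\act$ we put $Pv(z)=\int v(y)\,P(\mathrm dy\mid z)$. A Markov chain is an MDP with one action, in which case we identify $S\times\act$ with $S$. A stationary policy $\pi$ turns $\mathcal M$ into a Markov chain $\mathcal M^\pi$.

As in~\cite{source}, $\mathcal M$ is the product of a labelled system and a deterministic Streett automaton for the specification. Thus $S$ is a finite union of \emph{slices} $X\times\{q\}$, one for each automaton state, and we place distinct slices at distance at least $1$. The Streett pairs $(A_i,B_i)$, $1\le i\le k$, consist of unions of slices. A run \emph{fails} if, for some $i$, it visits $A_i$ infinitely often and $B_i$ only finitely often.

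\begin{definition}[Perturbed runs]
Let $0<\delta\le1$. A policy and a \emph{$\delta$-adversary} generate a run as follows. Initially $Y_0\sim\mu$. In round $t$:
\begin{enumerate}
\item the adversary picks $S_t$ with $d(S_t,Y_t)<\delta$;
\item the policy picks an action $a_t$;
\item the adversary picks $Z_t$ with $d(Z_t,(S_t,a_t))<\delta$;
\item the next state $Y_{t+1}$ is drawn from $P(\cdot\mid Z_t)$.
\end{enumerate}
Both players use Borel strategies, which may randomise and depend on the whole history. Let $f_\delta(\mathcal M,\pi)$ be the supremum, over $\delta$-adversaries, of the probability that $(S_t)$ fails. Let $f_\delta(\mathcal M)=\inf_\pi f_\delta(\mathcal M,\pi)$.
\end{definition}

The adversary models small process, sensor and actuator errors. It cannot change the automaton state directly, but it can change which label the automaton reads next.

For bounded $W:S\to\mathbb R$ and $\sigma>0$, define
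\[
W^\sigma(y)=\sup_{d(y,y')<\sigma}W(y').
\]
This function is lower semicontinuous, hence Borel. For a Markov chain, define also $P^\sigma W(s)=\sup_{d(s,s')<\sigma}P(W^\sigma)(s')$. We set $W^0=W$ and $P^0=P$. The following is the quantitative Streett rule of~\cite{agr25}, without a condition on $B_i$ as in~\cite{ku26}, and with a margin added.

\begin{definition}[Certificate]\label{def:cert}
A \emph{certificate with margin} $\sigma\in[0,1]$ for a Markov chain consists of bounded Borel functions $W_0,\dots,W_k\ge0$ and a constant $\varepsilon>0$ such that, for $1\le i\le k$,
\begin{align}
P^\sigma W_0&\le W_0 &&\text{on } S,\label{c:inv}\\
P^\sigma W_i&\le W_i-\varepsilon &&\text{on } \{W_0<1\}\cap(A_i\setminus B_i),\label{c:dec}\\
P^\sigma W_i&\le W_i &&\text{on } \{W_0<1\}\setminus(A_i\cup B_i).\label{c:non}
\end{align}
Its \emph{bound} is $\int W_0^\sigma\dmu$.
\end{definition}

\begin{lemma}\label{lem:sound}
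The bound of a certificate is at least the probability that the unperturbed chain fails. If its margin $\sigma$ is positive, the bound is at least $f_\sigma(\mathcal M)$.
\end{lemma}

When the bound is zero, $I=\{W_0=0\}$ is absorbing and $\mu(I)=1$. Then $I$ is a supporting invariant and $W_1,\dots,W_k$ are Streett supermartingales in the sense of~\cite[Definition~3]{source}.

\section{Approximate Value Functions as Exact Certificates}\label{sec:verify}

We first define the attacker and its reward, and then state the lemmas behind the main theorem. All lemmas are proved in Appendix~\ref{app:proofs}.

\begin{definition}[Attacker]
Fix $0<\delta\le1/2$. On either $S$ or $S\times\act$, and for functions $v$ with values in $[0,1]$, let
\[
\psi(u,u')=\min\Bigl\{1,\max\Bigl\{0,\,2-\frac{2d(u,u')}{\delta}\Bigr\}\Bigr\},
\qquad
\env v(u)=\sup_{u'}\psi(u,u')\,v(u').
\]
The attacker's one-step operator is $Gv=\env(P(\env v))$.
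\end{definition}

The attacker proposes a displacement before and after each transition. The displacement succeeds with probability $\psi$, and otherwise the episode ends. Displacements of at most $\delta/2$ always succeed, and those of $\delta$ or more never do. The gradual cut-off makes the value functions continuous even when $P$ is not.

\begin{lemma}\label{lem:env}
The operators $\env$ and $G$ are monotone and nonexpansive, and map Borel functions with values in $[0,1]$ to $(2/\delta)$-Lipschitz functions with values in $[0,1]$. For every such $v$ on $S$ and every $\xi>0$, a $\delta$-adversary can ensure $\E[v(S_0)]\ge\int\env v\dmu-\xi$. In any round it can ensure
\[
\E[v(S_{t+1})\mid\text{history up to }a_t]\ \ge\ Gv(S_t,a_t)-\xi .
\]
\end{lemma}

\begin{definition}[Reward design]\label{def:reward}
Let $\mathcal M$ be a Markov chain, $0<\kappa\le1/4$ and $0<\gamma<1$. The attacker starts in mode $0$, where it earns nothing. At any time it may pay a fee of $1-\kappa$ and switch to a mode $i\in\{1,\dots,k\}$. In mode $i$, a visit to $B_i$ ends the episode. A visit to $A_i\setminus B_i$ earns $1/2$ and ends the episode with probability $1/2$. With discount factor $\gamma$, the optimal values in the modes satisfy
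\begin{align}
V_i^\gamma&=\tfrac12\ind_{A_i\setminus B_i}+\gamma\,\Gamma_i\,GV_i^\gamma\qquad(1\le i\le k),\label{eq:Vi}\\
V_0^\gamma&=\max\Bigl\{\gamma\,GV_0^\gamma,\ \max_{1\le i\le k}V_i^\gamma-(1-\kappa)\Bigr\},\label{eq:V0}
\end{align}
where the survival probability $\Gamma_i$ is $0$ on $B_i$, $1/2$ on $A_i\setminus B_i$, and $1$ elsewhere.
\end{definition}

This environment needs only a simulator and the automaton. Mode $i$ will supply the supermartingale for pair $i$, and mode $0$ will supply the invariant.

\begin{lemma}\label{lem:limit}
Equations~\eqref{eq:Vi} and~\eqref{eq:V0} have unique Borel solutions with values in $[0,1]$. These are $(2/\delta)$-Lipschitz, and $V_0^\gamma\le\kappa$. As $\gamma\uparrow1$, they increase and converge uniformly to functions $V_0,\dots,V_k$ that satisfy the equations with $\gamma=1$.
\end{lemma}

When the fee is close to $1$, paying it is worthwhile only near states from which the specification can really be violated.

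\begin{lemma}\label{lem:fee}
There is $\kappa_0\in(0,1/4]$ such that $\int\env V_0\dmu\le\kappa\,f_{2\delta}(\mathcal M)$ for all $\kappa\le\kappa_0$.
\end{lemma}

The next lemma expresses the slack in space, and holds for any MDP. Put $\sigma=\delta/4$, and fix finite Borel partitions of $S$ and $\act$ into sets of diameter at most $\sigma$. We call these sets and their products \emph{cells}. Each cell of $S$ lies in one slice. Let $\underline v(s)$ and $\overline v(s)$ be the infimum and supremum of $v$ on the cell of $s$. Cells are used only in the proofs.

\begin{lemma}\label{lem:sandwich}
For Borel $v:S\to[0,1]$ we have $\overline v^{\,\sigma}\le\env v$. Moreover, $P(\overline v^{\,\sigma})(z')\le Gv(z)$ whenever $z'$ is at distance less than $\sigma$ from the cell of $z$.
\end{lemma}

The correction rounds to the nearest multiple of $h$ and applies a concave map:
\[
\rd_h(x)=h\bigl\lfloor x/h+\tfrac12\bigr\rfloor,\qquad g(x)=x-x^2/4,\qquad T_h=g\circ\rd_h .
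\]
The staircase $T_h$ is not concave, but its restriction to a finite set is concave when $h$ is small enough.

\begin{lemma}\label{lem:round}
Let $C\subseteq[0,1]$ be finite and contain $0$ and $1$, and let $\Delta$ be the least distance between two of its points. Let $0<h\le\Delta^2/4$, and suppose that $C$ is at distance more than $e>0$ from $h(\mathbb Z+\frac12)$. Then there is a concave piecewise linear $\bar g:[0,1]\to\mathbb R$, with $\bar g(0)=0$ and slopes in $[1/4,1]$, such that
\[
T_h(x)=\bar g(c)\quad\text{and}\quad|\bar g(c)-g(c)|\le h/2
\qquad\text{whenever } c\in C,\ |x-c|\le e .
\]
\end{lemma}

We can now state the main result. Each threshold in it depends on $\mathcal M$, on $\delta$, and on the parameters chosen before it.

\begin{theorem}\label{thm:verify}
Let $\mathcal M$ be a Markov chain and let $0<\delta\le1/2$. There are thresholds $\kappa_0,h_0,e_0>0$ and $\gamma_0<1$ for which the following holds. Assume:
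\begin{enumerate}
\item \textbf{Fee:} $0<\kappa\le\kappa_0$.
\item \textbf{Resolution:} $0<h\le h_0$, and $h$ avoids an exceptional set whose only accumulation point is $0$.
\item \textbf{Discount:} $\gamma_0\le\gamma<1$.
\item \textbf{Accuracy:} $\hat V_0,\dots,\hat V_k$ are any Borel functions with $\|\hat V_i-V_i^\gamma\|\le e_0$.
\end{enumerate}
Then
\[
W_0=\frac{T_h\circ\hat V_0}{\kappa(1-2\kappa)},\qquad W_i=T_h\circ\hat V_i\quad(1\le i\le k)
\]
form a certificate with margin $\delta/4$, with $\varepsilon=\kappa^2/4$, and with bound at most $f_{2\delta}(\mathcal M)/(1-2\kappa)$.
\end{theorem}

\begin{proof}
Take $\kappa_0$ from Lemma~\ref{lem:fee}. Let $C$ consist of $0$, $1$, $\kappa-\kappa^2$, and the finitely many values of $\underline{V_i}$ and $\overline{V_i}$ for $0\le i\le k$. Let $h_0=\Delta^2/4$, with $\Delta$ as in Lemma~\ref{lem:round}. The exceptional resolutions are the numbers $c/(m+\frac12)$ with $c\in C\setminus\{0\}$ and integer $m\ge0$. For any other $h\le h_0$, Lemma~\ref{lem:round} applies with some $e>0$. Put $e_0=e/2$, and use Lemma~\ref{lem:limit} to choose $\gamma_0$ with $\|V_i^{\gamma_0}-V_i\|\le e/2$ for all $i$. Then $\|\hat V_i-V_i\|\le e$.

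\paragraph{The basic inequalities.}
Write $U_i=T_h\circ\hat V_i$. We have $\underline{V_i}-e\le\hat V_i\le\overline{V_i}+e$, and $T_h$ is nondecreasing on $[-e,1+e]$. Lemma~\ref{lem:round} therefore gives
\begin{equation}\label{eq:squeeze}
0\ \le\ \bar g\circ\underline{V_i}\ \le\ U_i\ \le\ \bar g\circ\overline{V_i}.
\end{equation}
The approximation error no longer appears. Let $d(s,s')<\sigma$, and let $s_1$ be any point in the cell of $s$. By~\eqref{eq:squeeze}, Jensen's inequality and Lemma~\ref{lem:sandwich},
\[
P(U_i^\sigma)(s')\le P\bigl(\bar g\circ\overline{V_i}^{\,\sigma}\bigr)(s')\le\bar g\bigl(P(\overline{V_i}^{\,\sigma})(s')\bigr)\le\bar g\bigl(GV_i(s_1)\bigr).
\]
Taking the supremum over $s'$ and the infimum over $s_1$ yields
\begin{equation}\label{eq:drift}
P^\sigma U_i(s)\ \le\ \bar g\bigl(\underline{GV_i}(s)\bigr).
\end{equation}

\paragraph{Conditions~\eqref{c:inv} and~\eqref{c:non}.}
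By Lemma~\ref{lem:limit}, $GV_0\le V_0$ on every cell. For $i\ge1$, $GV_i=V_i$ on every cell outside $A_i\cup B_i$. In both cases, \eqref{eq:drift} and~\eqref{eq:squeeze} give $P^\sigma U_i\le\bar g\circ\underline{V_i}\le U_i$.

\paragraph{Condition~\eqref{c:dec}.}
Let $i\ge1$. If $V_i(s)\ge1-\kappa^2$, then $V_0(s)\ge\kappa-\kappa^2$. Since $\Delta\le\kappa$, we have $h\le\kappa^2/4$, and so
\[
U_0(s)\ \ge\ \bar g(\kappa-\kappa^2)\ \ge\ \kappa-\kappa^2-\kappa^2/4-h/2\ \ge\ \kappa(1-2\kappa).
\]
Thus $W_0(s)<1$ implies $V_i(s)<1-\kappa^2$. Now let $s\in A_i\setminus B_i$ with $W_0(s)<1$. On the cell of $s$ we have $GV_i=2V_i-1$, so
\[
\underline{GV_i}(s)=2\underline{V_i}(s)-1\le\underline{V_i}(s)-\kappa^2 .
\]
The slopes of $\bar g$ are at least $1/4$. Hence~\eqref{eq:drift} and~\eqref{eq:squeeze} give $P^\sigma U_i(s)\le U_i(s)-\kappa^2/4$.

\paragraph{The bound.}
Since $\bar g(x)\le x$, \eqref{eq:squeeze} and Lemma~\ref{lem:sandwich} give $U_0^\sigma\le\overline{V_0}^{\,\sigma}\le\env V_0$. Lemma~\ref{lem:fee} completes the proof.\qed
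\end{proof}

Together with Lemma~\ref{lem:sound}, the theorem determines what can be certified with a margin.

\begin{corollary}\label{cor:iff}
For a Markov chain $\mathcal M$, the following are equivalent:
\begin{enumerate}
\item $f_\delta(\mathcal M)=0$ for some $\delta>0$;
\item some certificate has positive margin and bound zero;
\item for some choice of parameters, all sufficiently accurate approximations in Theorem~\ref{thm:verify} yield such a certificate.
\end{enumerate}
Moreover, the infimum of the bounds of certificates with positive margin is $\lim_{\delta\to0}f_\delta(\mathcal M)$, and the certificates of Theorem~\ref{thm:verify} approach it.
\end{corollary}

The proof of the theorem uses only that $T_h$ is nondecreasing and has the stated values near $C$. Its jumps can therefore be replaced by steep linear pieces. Since the $V_i^\gamma$ are Lipschitz, it follows that on Euclidean state spaces the certificates in Corollary~\ref{cor:iff} can be taken to be ReLU networks.

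\begin{example}\label{ex:drift}
Let $X=[-1,7]$ and $x_0=0$, let the $w_t$ be independent and uniform on $[-1,1]$, and let
\[
x_{t+1}=\begin{cases}2\max\{x_t-2,0\}+w_t&\text{if }x_t\le5,\\ w_t&\text{if }x_t>5.\end{cases}
\]
The specification is $\mathsf{FG}(x\le5)$. Its automaton starts in $q_0$, moves to $q_1$ on reading $x>5$ and to $q_0$ otherwise, and has the single pair $(X\times\{q_1\},\emptyset)$. Two displacements below $1/2$ cannot take a point of $[-1,1]$ above $2$, so $f_{1/2}(\mathcal M)=0$. With $\delta=1/4$, Theorem~\ref{thm:verify} turns approximate value functions into an invariant and a Streett supermartingale. Proposition~\ref{prop:nocritic} will show that this is impossible without the attacker.\qed
\end{example}

\section{Approximate Value Functions as Certifiable Policies}\label{sec:control}

We now let the policy be learned too. Take the automaton to be a deterministic parity automaton, with priorities $p:S\to\{1,\dots,n\}$ that are constant on slices. A run fails if $p_\infty$, the largest priority that it visits infinitely often, is odd. This is the Streett condition with pairs $(\{p=j\},\{p>j\})$ for odd $j$. We combine the attacker with the priority-dependent stopping probabilities known from finite parity games~\cite{dahm03,hahn20}.

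\begin{definition}[Training game]
Let $\theta\in(0,1)^n$, and let $b_j$ be $1$ for odd $j$ and $0$ for even $j$. At a state of priority $j$, the episode ends with probability $\theta_j$, and the policy then pays $b_j$ to the attacker. The values of the game are the unique solutions of
\begin{equation}\label{eq:game}
Q_\theta(s,a)=\theta_{p(s)}b_{p(s)}+(1-\theta_{p(s)})\,GJ_\theta(s,a),\qquad J_\theta(s)=\min_aQ_\theta(s,a).
\end{equation}
\end{definition}

The Bellman operator is a contraction with modulus $1-\min_j\theta_j$, and $Q_\theta$ is Lipschitz. The \emph{iterated limit} takes $\theta_1\to0$ first, then $\theta_2\to0$, and so on. A statement holds for \emph{well-separated} $\theta$ if it holds for all sufficiently small $\theta_n$, all $\theta_{n-1}$ sufficiently small given $\theta_n$, and so on down to $\theta_1$.

The following lemma adapts arguments for finite games~\cite{dahm03,dam04}, with compactness in place of finiteness.

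\begin{lemma}\label{lem:parity}
Let $b\in\{0,1\}^n$. Let $F$ be a monotone, nonexpansive self-map of the Borel functions $S\to[0,1]$ whose range is relatively compact in the supremum norm. Then the solution $v_\theta$ of $v=\theta_pb_p+(1-\theta_p)Fv$ converges uniformly, in the iterated limit, to a function $v_*$.

Suppose also that a game generates states $S_0,S_1,\dots$, and that one player can, for every $v$ and $\xi>0$ and in any round, ensure
\[
\E[v(S_{t+1})\mid\text{history up to }S_t]\ge Fv(S_t)-\xi
\]
against all opponents. Then, for every $\xi>0$, that player can ensure $\E[b_{p_\infty}\mid S_0]\ge v_*(S_0)-\xi$.
\end{lemma}

Convergence of values alone says nothing about the infinite runs of greedy policies, because a vanishing risk may be taken infinitely often. The slack in Lemma~\ref{lem:sandwich} rules this out by reducing the analysis to finitely many families of policies.

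\begin{theorem}\label{thm:control}
Let $\mathcal M$ be an MDP and let $0<\delta\le1/2$. There is $\eta>0$ for which the following holds. Assume:
\begin{enumerate}
\item \textbf{Stopping probabilities:} $\theta$ is well-separated.
\item \textbf{Near-greedy policy:} $\pi$ is stationary and plays at each $s$ only actions $a$ with $Q_\theta(s,a)\le J_\theta(s)+e$, where $e=\eta\min_j\theta_j$.
\end{enumerate}
Then $f_{\delta/4}(\mathcal M,\pi)\le f_\delta(\mathcal M)$.
\end{theorem}

The second hypothesis holds for a greedy policy of any $\hat Q$ with $\|\hat Q-Q_\theta\|\le e/2$. The conclusion has no error term, so probability one is attained exactly when $f_\delta(\mathcal M)=0$.

\begin{proof}
We use the cells and $\sigma=\delta/4$ from Section~\ref{sec:verify}.

\paragraph{What the adversary can enforce.}
Let $Fv(s)=\min_aGv(s,a)$. By Lemma~\ref{lem:env} and the Arzel\`a--Ascoli theorem, Lemma~\ref{lem:parity} applies, with the $\delta$-adversary as the player. So $J_\theta$ converges to some $J_*$. Using also the initial displacement in Lemma~\ref{lem:env}, we obtain
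\begin{equation}\label{eq:lower}
\int\env J_*\dmu\le f_\delta(\mathcal M).
\end{equation}

\paragraph{Finitely many families of policies.}
A \emph{pattern} $\Pi$ is a set of cells of $S\times\act$ with at least one member over each cell of $S$. A policy \emph{follows} $\Pi$ if its state--action pairs always lie in members of $\Pi$. Define $F_\Pi v(s)$ as the supremum of $P(v^\sigma)(z')$ over all $z'$ at distance less than $\sigma$ from a member of $\Pi$ over the cell of $s$. This operator is monotone and nonexpansive, and its range consists of functions that are constant on cells. By Lemma~\ref{lem:parity}, the solution $J^\Pi_\theta$ of $v=\theta_pb_p+(1-\theta_p)F_\Pi v$ converges to some $J^\Pi_*$.

Under a policy following $\Pi$ and any $\sigma$-adversary, the conditional expectation of $v(S_{t+1})$ is at most $F_\Pi v(S_t)$. Apply Lemma~\ref{lem:parity} to the operator $v\mapsto1-F_\Pi(1-v)$, the payoffs $1-b$, and a player who has no choices. It follows that every policy $\pi$ following $\Pi$ satisfies
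\begin{equation}\label{eq:upper}
f_\sigma(\mathcal M,\pi)\ \le\ r_\Pi:=\int(J_*^\Pi)^\sigma\dmu .
\end{equation}

There are finitely many patterns. Choose $\eta>0$ such that no $r_\Pi$ lies in the interval $(f_\delta(\mathcal M),f_\delta(\mathcal M)+3\eta]$. For well-separated $\theta$, we have $\|J_\theta-J_*\|\le\eta$ and $\|J_\theta^\Pi-J_*^\Pi\|\le\eta$ for every $\Pi$.

\paragraph{The near-greedy pattern.}
Let $\Pi$ consist of the cells that contain a pair $(s_1,a_1)$ with $Q_\theta(s_1,a_1)\le J_\theta(s_1)+e$. This is a pattern, and $\pi$ follows it. If $z'$ is at distance less than $\sigma$ from the cell of such a pair, then $P(\overline{J_\theta}^{\,\sigma})(z')\le GJ_\theta(s_1,a_1)$ by Lemma~\ref{lem:sandwich}. Hence~\eqref{eq:game} gives
\[
\theta_pb_p+(1-\theta_p)F_\Pi\overline{J_\theta}\ \le\ \overline{J_\theta}+e .
\]
Let $m=\max\{0,\sup(J_\theta^\Pi-\overline{J_\theta})\}$. Comparing the last display with the equation for $J_\theta^\Pi$ yields $m\le(1-\min_j\theta_j)m+e$, and so $m\le\eta$. By Lemma~\ref{lem:sandwich},
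\[
(J_*^\Pi)^\sigma\ \le\ \overline{J_\theta}^{\,\sigma}+2\eta\ \le\ \env J_\theta+2\eta\ \le\ \env J_*+3\eta .
\]
With~\eqref{eq:lower}, this gives $r_\Pi\le f_\delta(\mathcal M)+3\eta$. The choice of $\eta$ forces $r_\Pi\le f_\delta(\mathcal M)$, and~\eqref{eq:upper} completes the proof.\qed
\end{proof}

\begin{corollary}[Certified RL]\label{cor:rl}
Obtain $\pi$ from Theorem~\ref{thm:control}, and apply Theorem~\ref{thm:verify} to $\mathcal M^\pi$ with radius $\delta/16$. The resulting certificate has bound at most $f_\delta(\mathcal M)/(1-2\kappa)$. In particular, suppose that some policy, with any amount of memory, satisfies the specification almost surely against all $\delta$-adversaries. Then approximate value functions yield a stationary policy, a supporting invariant, and a Streett supermartingale for every pair.
\end{corollary}

\begin{proof}
The two displacements of a $(\delta/8)$-adversary for $\mathcal M^\pi$ can be made as one displacement before the policy acts. Hence $f_{\delta/8}(\mathcal M^\pi)\le f_{\delta/4}(\mathcal M,\pi)\le f_\delta(\mathcal M)$.\qed
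\end{proof}

The required accuracy can be reached by sampling. Let $z_1,z_2,\dots$ be query points such that the pairs $(z_j,P(\cdot\mid z_j))$ are dense in the graph of $P$, with the weak topology on measures. Such a sequence exists by separability. Any dense sequence will do if $P$ is weakly continuous on each of finitely many pieces, each contained in the closure of its interior. Draw independent samples $y_{j,l}\sim P(\cdot\mid z_j)$ and put
\[
G_Nv(z)=\max_{j\le N}\ \psi(z,z_j)\,\frac1N\sum_{l\le N}\env v(y_{j,l}).
\]

\begin{lemma}\label{lem:sample}
For fixed parameters, the solutions of~\eqref{eq:Vi}, \eqref{eq:V0} and~\eqref{eq:game} with $G_N$ in place of $G$ almost surely converge uniformly to the true solutions.
\end{lemma}

Thus, for parameters as in the theorems, almost surely all but finitely many of these estimates are accurate enough.

\section{Necessity of Robustness and of the Attacker}\label{sec:limits}

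Our method needs the specification to survive small perturbations. We first show that, in the absence of self-loops, this applies to every method that extracts a certificate pointwise from an arbitrary approximation of a continuous function.

\begin{proposition}\label{prop:converse}
Let $\mathcal M$ be a Markov chain with $P(\{s\}\mid s)=0$ for all $s$. Let $V:S\to\mathbb R^m$ be continuous, let $T:\mathbb R^m\to[0,\infty)^{k+1}$ be bounded and Borel, and let $e,\varepsilon>0$. Suppose that, for every Borel $\hat V$ with $\|\hat V-V\|\le e$, the components of $T\circ\hat V$ form a certificate with margin $0$, constant $\varepsilon$ and bound at most $\beta$. Then $f_\sigma(\mathcal M)\le\beta$ for some $\sigma>0$.
\end{proposition}

\begin{proof}
Choose $\sigma\le1$ such that $d(s,s')<\sigma$ implies $|V(s)-V(s')|\le e$. Put $W=T\circ V$, and fix $i$ and $\xi>0$. There is a Borel map $\phi$ with $d(y,\phi(y))<\sigma$ and $W_i\circ\phi\ge W_i^\sigma-\xi$: use the first suitable point of a sequence that is dense in the graph of $W_i$.

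Given $d(s,s')<\sigma$, let $\hat V$ equal $V(s)$ at $s'$ and $V\circ\phi$ elsewhere. Whichever condition of Definition~\ref{def:cert} applies to $W_i$ at $s$ also applies to the $i$th component of $T\circ\hat V$ at $s'$, with the same right-hand side. Since $P(\{s'\}\mid s')=0$, its left-hand side is at least $P(W_i^\sigma)(s')-\xi$. So $W$ has margin $\sigma$. Taking $i=0$ and $\hat V=V\circ\phi$ shows that its bound is at most $\beta$. Now apply Lemma~\ref{lem:sound}.\qed
\end{proof}

Next, even a robust system needs the attacker during training. Call a value function \emph{nominal} if its value at $(x,q)$ is the expectation, in the unperturbed chain, of a bounded Borel function of $q$ and the sequence of labels. This includes the specification-only design of~\cite[Theorem~2]{source}.

\begin{proposition}\label{prop:nocritic}
In Example~\ref{ex:drift}, let $V$ be any finite tuple of nominal value functions. For every $e>0$ there is $\hat V$ with $\|\hat V-V\|\le e$ such that no certificate with bound below $1$ has the form $W(x,q)=T(\hat V(x,q),q)$.
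\end{proposition}

\begin{proof}
The set $K=[-1,3]\times\{q_0\}$ is absorbing. From $x=3+t$ with $0<t\le2$, the next state is $3+(2t-1+w)$. Hence $[-1,3]$ is reached from every state within three steps with probability at least $1/64$, and $K$ is reached almost surely. On the other hand, $x>5$ is reached with positive probability from every $x>3$.

The function $V$ is constant on $K$. From $(3+t,q_0)$ with $t\le1$, the chain enters $K$ in one step with probability $1-t$, so $V(3+t,q_0)$ tends to this constant as $t\downarrow0$. For small $t>0$ we can therefore choose $\hat V$ constant on $[-1,3+t]\times\{q_0\}$.

A certificate of the stated form then has a constant value $(c_0,c_1)$ on that set, with $c_0<1$. Since $W_0$ is a bounded supermartingale and every run almost surely ends in $K$, we have $W_0\ge c_0$ everywhere. So $W_0$ almost surely remains $c_0$ on the run from $(3+t,q_0)$. Conditions~\eqref{c:dec} and~\eqref{c:non} along this run give
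\[
c_1\ \ge\ c_1+\varepsilon\Pr(q_1\text{ is visited})\ >\ c_1,
\]
a contradiction.\qed
\end{proof}

For synthesis, consider states $(x,y)\in[-1,7]\times[-1,1]$, initially $(0,0)$, actions $a\in\{0,1\}$, and dynamics
\[
x'=a(5+y)+w_1,\qquad y'=w_2,
\]
with $w_1,w_2$ independent and uniform on $[-1,1]$. The label $\mathsf{goal}$ holds when $2<x\le6$, and $\mathsf{bad}$ holds when $x>6$. Playing $1$ exactly when $y<-1/2$ satisfies $\mathsf{GF}\,\mathsf{goal}\wedge\mathsf G\,\neg\mathsf{bad}$ almost surely against every $(1/10)$-adversary. Corollary~\ref{cor:rl} therefore applies.

\begin{proposition}\label{prop:nopolicy}
Let a finite-state machine read the labels of this system, with any nondeterminism resolved by the agent. Let rewards and discount factors depend on the action and the machine's transition, and suppose that the optimal action values in the unperturbed product are finite. Then some policy that is greedy for these values satisfies the specification with probability zero.
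\end{proposition}

\begin{proof}
Action $0$ produces neither label. Action $1$ produces $\mathsf{bad}$ with probability $\max\{y,0\}/2$, and $\mathsf{goal}$ otherwise. The next $y$ is independent of this outcome, and $x$ does not affect the dynamics. In each machine state, the best value of action $0$ is therefore constant in $y$. The best value of action $1$ is continuous in $y$, and constant for $y\le0$.

Break ties in favour of $0$. If the policy plays $1$ for some $y$ in a machine state, it does so on an interval of positive $y$. Each visit to that machine state then carries a fixed positive risk of $\mathsf{bad}$. Infinitely many occurrences of $\mathsf{goal}$ require infinitely many such visits. By the conditional Borel--Cantelli lemma, $\mathsf{bad}$ then occurs almost surely.\qed
\end{proof}

\section{Related Work}

\paragraph{Supermartingales for $\omega$-regular properties.}
Streett supermartingales were introduced in~\cite{agr24}, and quantitative rules followed in~\cite{agr25,hmsz25}. Recent completeness theorems~\cite{ku26,agir26,kmms26} show that exact certificates exist, also for systems that are not robust. They do not concern the recovery of certificates from approximations. Learned certificates for stability and reach-avoidance~\cite{lzch22,zlhc23} absorb errors through a strict expected decrease. That approach does not extend to condition~\eqref{c:non}, since a bounded function cannot decrease strictly throughout a recurrent class.

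\paragraph{Value functions as certificates.}
Our starting point is~\cite{source}, and mode $i$ of Definition~\ref{def:reward} is a variant of its second reward design. The closest result on estimation error is by Akshay, Bansal and Mahla~\cite{abm26}. They transfer ranking supermartingales from a learned model to the true one, for almost-sure reachability under a fixed policy in a finite MDP. Massiani et al.~\cite{mhst23} recover safe sets by thresholding penalised value functions, for deterministic systems with bounded time to failure. Neural model checking~\cite{gkpt24} quantises learned ranking functions for finite-state hardware. To our knowledge, the use of rounding and concavity to restore non-strict supermartingale inequalities is new.

\paragraph{Robustness and completeness.}
That robustness makes verification complete is an established principle. It appears for hybrid automata~\cite{fraenzle99}, barrier certificates~\cite{ratschan18}, and finite abstractions of deterministic and stochastic systems~\cite{liu17,ml22}. Majumdar et al.~\cite{mmss24} synthesise controllers for stochastic systems through finite parity games. Our use of cells owes much to these abstractions, although we never construct one. What we add is that a particular discounted value function, approximated by any means, already yields the certificate or the policy. The flat steps of our certificates resemble those of Conley's complete Lyapunov functions~\cite{conley78}.

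\paragraph{Reinforcement learning for temporal logic.}
For finite models, suitable rewards give optimal policies for $\omega$-regular objectives~\cite{hahn19} and parity games~\cite{hahn20}. On continuous spaces, Kazemi and Soudjani~\cite{ks20} prove convergence of optimal values, assuming a bound on the expected number of accepting visits along failing runs. Theorem~\ref{thm:control} concerns the policies themselves, and Proposition~\ref{prop:nopolicy} shows why this distinction matters. Training against a disturbance player is common in robust RL~\cite{pinto17}.

\section{Towards Practical Certified Reinforcement Learning}

For compact systems on which an $\omega$-regular specification can be met robustly, approximate value functions provide the policy, the invariant and the supermartingales. The rewards depend only on the specification, and the Bellman operators are contractions.

\paragraph{On the thresholds in the theorems.}
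The thresholds depend on the system and can be very small. We give no sample complexity bound and report no experiments. Some dependence on the system is unavoidable: finite MDPs with the discrete metric are a special case, and they admit no sample bounds in terms of their size alone~\cite{ylc22,abm26}. Soundness does not depend on the thresholds. One can enumerate parameters and accept the first candidate that passes the check.

\paragraph{On the certificate check.}
The check still needs a model, but the margin allows it to be coarse. Split the states and the noise into finitely many pieces $O$ and $\Omega_j$. Suppose that $O$, and an enclosure $E_j$ of the successors of $O\times\Omega_j$, have diameter less than $\sigma$. Then
\[
\sum_j\Pr(\Omega_j)\sup_{E_j}W\ \le\ P^\sigma W(s)\qquad\text{for all } s\in O .
\]
The conditions of Definition~\ref{def:cert}, including the non-strict ones, therefore remain true when a verifier replaces the expectation by this finite upper bound.

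\paragraph{Open questions.}
Our theorems need uniform accuracy, whereas deep RL usually controls an average error. It remains to be seen whether counterexamples from the verifier close this gap efficiently. We also leave open the case of non-compact state spaces, and the question of which classes of systems admit polynomial thresholds.

\appendix
\section{Proofs}\label{app:proofs}

We use one standard estimate repeatedly. If $R$ and $R'$ are contractions with modulus $\lambda<1$ and fixed points $v$ and $v'$, then
\begin{equation}\label{eq:banach}
\|v'-v\|\le\|R'v-Rv\|/(1-\lambda).
\end{equation}

\begin{proof}[Lemma~\ref{lem:sound}]
Consider the unperturbed run or, if $\sigma>0$, the run under any $\sigma$-adversary. The conditional expectation of $W_i(S_{t+1})$ is at most $P^\sigma W_i(S_t)$. Let $\tau$ be the first time at which $W_0(S_t)\ge1$. By~\eqref{c:inv} and the maximal inequality for nonnegative supermartingales, $\Pr(\tau<\infty)\le\E[W_0(S_0)]\le\int W_0^\sigma\dmu$.

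Fix $i\ge1$ and a time $t$. By~\eqref{c:dec} and~\eqref{c:non}, the expected number of visits to $A_i$ from time $t$ until $\tau$ or the next visit to $B_i$ is at most $\|W_i\|/\varepsilon$. This number is therefore almost surely finite for all $i$ and $t$. So the event that $\tau=\infty$ and the run fails has probability zero.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:env}]
The first sentence holds because $0\le\psi\le1$ and each $\psi(\cdot,u')$ is $(2/\delta)$-Lipschitz.

For the rest, we construct a Borel map $\phi$ with $d(u,\phi(u))<\delta$ and $v\circ\phi\ge\env v-\xi$. Take a finite $(\delta\xi/8)$-dense set $\{u_j\}$, and points $u_j'$ with $\psi(u_j,u'_j)v(u'_j)\ge\env v(u_j)-\xi/2$. Given $u$, take the first $j$ with $d(u,u_j)\le\delta\xi/8$. By the Lipschitz bounds, $\psi(u,u_j')v(u_j')\ge\env v(u)-\xi$. Let $\phi(u)=u_j'$ if $\psi(u,u'_j)>0$. Otherwise $\env v(u)\le\xi$, and we let $\phi(u)=u$.

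This map gives the initial displacement. In a round, the adversary uses the map for $P(\env v)$ to choose $Z_t$ and the map for $v$ to choose $S_{t+1}$, each with loss $\xi/2$.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:limit}]
The right-hand side of~\eqref{eq:Vi} is a monotone contraction on the Borel functions with values in $[0,1]$. Once these equations are solved, the same holds for~\eqref{eq:V0}, which also preserves the upper bound $\kappa$. The right-hand sides increase with $\gamma$, and hence so do the solutions.

By Lemma~\ref{lem:env}, the solutions are $(2/\delta)$-Lipschitz on each slice, and therefore on $S$. An increasing, bounded, equi-Lipschitz family on a compact space converges uniformly. Since $G$ is nonexpansive, the equations pass to the limit.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:fee}]
For $i\ge1$, the function $V_i$ is continuous and does not depend on $\kappa$. Put $D_i=\{V_i=1\}$ and $N_i=\{V_i>1-\kappa\}$. The compact sets $\{V_i\ge1-\kappa\}$ decrease to $D_i$ as $\kappa\downarrow0$. Choose $\kappa_0$ so that, for all $\kappa\le\kappa_0$ and all $i$, every point of $N_i$ is at distance less than $\delta$ from $D_i$. In particular, $N_i$ is empty if $D_i$ is. Whenever a $\delta$-adversary would choose $S_t\in N_i$, a $2\delta$-adversary can choose $S_t\in D_i$ instead.

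\paragraph{Failure from $D_i$.}
Start at $s\in D_i$, fix $\xi>0$, and choose $\gamma$ with $V_i^\gamma\ge V_i-\xi$. Let the adversary play as in Lemma~\ref{lem:env} for $V_i^\gamma$, with loss $\xi(1-\gamma)$ per round. Let $\tau$ be the time of the first visit to $A_i\cup B_i$. Unrolling~\eqref{eq:Vi} gives
\[
1-\xi\ \le\ V_i^\gamma(s)\ \le\ \xi+\E\Bigl[\ind_{\{\tau<\infty,\ S_\tau\notin B_i\}}\,\frac{1+V_i(S_{\tau+1})}{2}\Bigr].
\]
Call this stage successful if $\tau<\infty$, $S_\tau\notin B_i$ and $S_{\tau+1}\in N_i$. The random variable above is always at most $1$, and is at most $1-\kappa/2$ when the stage is unsuccessful. So the stage is unsuccessful with probability at most $4\xi/\kappa$.

After a successful stage, a $2\delta$-adversary places $S_{\tau+1}$ in $D_i$ and starts a new stage with $\xi$ halved. All stages succeed with probability at least $1-8\xi/\kappa$. In that case $A_i$ is visited infinitely often and $B_i$ never. Thus, from $D_i$, a $2\delta$-adversary can force failure with probability arbitrarily close to one.

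\paragraph{Reaching some $N_i$.}
Let $N=\bigcup_iN_i$. Outside $N$, equation~\eqref{eq:V0} reads $V_0^\gamma=\gamma GV_0^\gamma$, and on $N$ we have $V_0^\gamma\le\kappa$. Let the adversary play as in Lemma~\ref{lem:env} for $V_0^\gamma$, with initial loss $\xi$ and loss $\xi(1-\gamma)$ per round. Unrolling until $N$ is reached gives
\[
\int\env V_0^\gamma\dmu\ \le\ 2\xi+\kappa\Pr(N\text{ is reached})\ \le\ 2\xi+\kappa f_{2\delta}(\mathcal M).
\]
The second inequality holds because, on reaching $N_i$, a $2\delta$-adversary can continue as in the previous paragraph. Let $\xi\downarrow0$ and $\gamma\uparrow1$.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:sandwich}]
A cell that meets the open $\sigma$-ball around $y$ lies within distance $2\sigma=\delta/2$ of $y$, where $\psi(y,\cdot)=1$. Hence $\overline v^{\,\sigma}(y)\le\env v(y)$. Likewise $\psi(z,z')=1$, so $Gv(z)\ge P(\env v)(z')\ge P(\overline v^{\,\sigma})(z')$.\qed
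\end{proof}

\begin{proof}[Lemma~\ref{lem:round}]
List $C$ as $0=c_0<\dots<c_m=1$, and let $\bar g$ interpolate the values $T_h(c_j)$ linearly. Then $\bar g(0)=0$. The map $\rd_h$ jumps only on $h(\mathbb Z+\frac12)$, so $T_h$ is constant on each $[c_j-e,c_j+e]$. Since $0\le g'\le1$ on $[0,2]$, we have $|\bar g(c_j)-g(c_j)|\le h/2$.

The chord of $g$ over $[c_j,c_{j+1}]$ has slope $1-(c_j+c_{j+1})/4$, which lies in $[1/2,1-\Delta/4]$. Consecutive chord slopes decrease by $(c_{j+2}-c_j)/4\ge\Delta/2$. Passing from $g$ to $\bar g$ changes each slope by at most $h/\Delta\le\Delta/4$. So the slopes of $\bar g$ are nonincreasing and lie in $[1/4,1]$.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:parity}]
For a Borel function $u:S\to[0,1]$ and $0\le j\le n$, let $\Phi_j^\theta(u)$ be the unique solution of
\[
v=u\ \text{ on }\{p>j\},\qquad v=\theta_pb_p+(1-\theta_p)Fv\ \text{ on }\{p\le j\}.
\]
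It depends only on $\theta_1,\dots,\theta_j$, and it is monotone and nonexpansive in $u$. Define the \emph{$(j,u)$-payoff} of a run as the value of $u$ at the first state of priority above $j$, or as $b_{p_\infty}$ if there is no such state. We prove two claims by induction on $j$, for all $u$:
\begin{enumerate}
\item $\Phi_j^\theta(u)$ converges uniformly, in the iterated limit, to some $\Phi_j(u)$;
\item from any history ending in a state $s$, and for any $\xi>0$, the player can secure an expected $(j,u)$-payoff of at least $\Phi_j(u)(s)-\xi$ on the remaining run.
\end{enumerate}
Both are trivial for $j=0$, and the case $j=n$ is the lemma.

\paragraph{Convergence.}
Write $u[w]$ for the function that equals $w$ on $\{p=j\}$ and $u$ elsewhere. Then $\Phi_j^\theta(u)$ is the fixed point of
\[
v\ \mapsto\ \Phi_{j-1}^\theta\bigl(u[\theta_jb_j+(1-\theta_j)Fv]\bigr),
\]
which is a contraction with modulus $1-\theta_j$. Apply~\eqref{eq:banach} to each of the limits in $\theta_1,\dots,\theta_{j-1}$ in turn. The fixed points converge to the fixed point $w_{\theta_j}$ of the same map with $\Phi_{j-1}$ in place of $\Phi_{j-1}^\theta$.

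As $\theta_j\downarrow0$, the function $w_{\theta_j}$ increases if $b_j=0$ and decreases if $b_j=1$. These functions all equal $u$ on $\{p>j\}$. On each set $\{p=i\}$ with $i\le j$, they lie in the closure of the functions $\lambda b_i+(1-\lambda)Fv$ with $\lambda\in[0,1]$, which is compact. Their monotone convergence is therefore uniform. The limit $\Phi_j(u)$ satisfies the fixed point equation with $\theta_j=0$.

\paragraph{Strategy.}
Fix $\xi>0$. If $b_j=1$, put $\lambda=1$ and $v=\Phi_j(u)$. If $b_j=0$, choose $\theta_j>0$ with $w_{\theta_j}\ge\Phi_j(u)-\xi$, and put $\lambda=1-\theta_j$ and $v=w_{\theta_j}$. In both cases,
\[
v=\Phi_{j-1}(u[\lambda Fv]).
\]
The player proceeds in phases $m=0,1,\dots$, until a priority above $j$ is seen. In phase $m$, it follows the strategy for the $(j-1,u[\lambda Fv])$-payoff with loss $\xi2^{-m}$. On reaching priority $j$, it plays one round for $v$ with loss $\xi2^{-m}$, after which phase $m+1$ begins.

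Let $L_m$ be $\lambda^m$ times the value of $v$ at the start of phase $m$ if that phase begins, and the $(j,u)$-payoff of the run otherwise. Payoffs are nonnegative and $\lambda\le1$, so the two guarantees of phase $m$ give $\E[L_{m+1}]\ge\E[L_m]-2\xi2^{-m}$.

On a run with finitely many phases, $L_m$ eventually equals the payoff. On a run with infinitely many phases, the payoff is $b_j$. If $b_j=1$, then $L_m\le b_j$. If $b_j=0$, then $\lambda<1$ and $L_m\to0$. So $\limsup_mL_m$ is always at most the payoff. By the reverse Fatou lemma, the expected payoff is at least $v(s)-4\xi\ge\Phi_j(u)(s)-5\xi$. Since $\xi$ was arbitrary, this proves the second claim.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:sample}]
Fix a Borel $v:S\to[0,1]$. By Hoeffding's inequality, a union bound and the Borel--Cantelli lemma, the largest error of the $N$ empirical means in $G_Nv$ tends to zero almost surely. Since $\env v$ is continuous, the density assumption implies that $\max_{j\le N}\psi(z,z_j)P(\env v)(z_j)$ increases to $Gv(z)$ for every $z$. This convergence is uniform by Dini's theorem. Hence $\|G_Nv-Gv\|\to0$ almost surely.

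Each $G_N$ is nonexpansive. Apply~\eqref{eq:banach} with $v$ equal to the true solution, first for~\eqref{eq:Vi} and~\eqref{eq:game}, and then for~\eqref{eq:V0}.\qed
\end{proof}

\end{document}
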